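# Exact False-Positive Tails for Distributed Feature Selection by Debiased LASSO Voting

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the scheme of Barghi, Najafi and Motahari, each of $N$ clients thresholds a debiased LASSO estimate of a sparse vector in $\mathbb R^p$, and a server keeps the features reported by at least half of them. Their bound on the number of false positives may fail with probability $O(1/N+N/p)$, and they obtain exponential concentration only when each client holds order $p$ samples. We determine the exact exponential rate of the false-positive tail for isotropic Gaussian designs with $m\ll p$ samples per client. Let $\lambda$ be the LASSO penalty and $\tau<\lambda$ the threshold. A Chernoff-type bound holds if and only if $\lceil N/2\rceil$ exceeds the limit of $\lambda^2/\tau^2$. For the standard tuning, this means at least 65 clients. Below the threshold the tail has a plateau: polynomially many false features are selected with probability $e^{-\Theta(m)}$. Above it, the bound for outputs longer than a constant times $m$ holds even against adversarial responses. We also find the best product-moment constant, averaged over the design. It is the total variation distance between $\mathcal N(0,\tau^2)$ and $\mathcal N(0,\lambda^2)$.

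**Index Terms**—Distributed learning, debiased LASSO, majority vote, false positives, large deviations.

## I. Introduction

Voting is a cheap way to select features from data that cannot be moved. Each client sends a short list of indices, and the server keeps the popular ones. Both the accuracy of the result and the load on the links depend on how many irrelevant features enter these lists. The mean of this count is easy to estimate. Its tail is harder, because all $p$ scores of a client are computed from one residual vector of dimension $m\ll p$.

Barghi, Najafi and Motahari [1] analyze majority voting over debiased LASSO estimates. They control the count by Markov's inequality, which leaves a failure probability of $O(1/N+N/p)$. Their Appendix B seeks a Chernoff bound through a product-moment condition: any $\ell$ irrelevant features should all be listed with probability at most $\chi^\ell$, for some $\chi<1$. They argue for this when $m=\Theta(p)$, note that this requirement is often impractical, and leave $\chi$ undetermined.

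We determine how far this analysis can be improved when $m\ll p$. Two effects compete:

- A client whose noise is larger than usual by a constant factor lists polynomially many irrelevant features. This happens with probability $e^{-\Theta(m)}$.
- The LASSO residual lies in a polytope fixed by the design, so the noise can inflate the scores only up to a cap.

The vote restores a Chernoff bound exactly when the lists of $h=\lceil N/2\rceil$ clients, all inflated to the cap, have a small enough intersection. Table I summarizes the outcome.

**Table I.** Leading order of $-\log\mathbb P(\mathbf{FP}\ge k)$ for $k=p^{\kappa+o(1)}$. The constants $\mu,\nu$ are the normalized values of $\tau^2,\lambda^2$. They are defined with $J$ and $\kappa^*$ in Section II.

| Network | Range of $k$ | Exponent |
|---|---|---|
| any | $k\ll m/\log p$ | $(h\mu-1+\kappa)\,k\log p$ |
| $h\mu>\nu$ | $k\gg m/\log p$ | $(h\mu/\nu-1)\,k\log(p/k)$ |
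| $h\mu<\nu$ | $k\gg m/\log p$ and $\kappa<\kappa^*$ | $hm\,J\big(h\mu/(1-\kappa)\big)$ |
| $h\mu<\nu$ | $\kappa>\kappa^*$ | $p^{\,1-(1-\kappa)\nu/(h\mu)+o(1)}$ |

### A. Related Works

Aggregating selected sets by a vote goes back at least to [3], [4]. Fonseca and Nadler [5] improved on [1] by showing that a much smaller quorum works at lower signal strength; see also [6] for normal means. They bound the votes of each feature and take a union bound, which does not address the joint behavior of the features. The Gaussian approximation of Javanmard and Montanari [2], used in both [1] and [5], discards an event whose probability is bounded only polynomially in $1/p$.

For a single machine, [7] proves a law of large numbers for false discoveries of the debiased LASSO, and [8] studies the minimax Hamming risk. Tail bounds for the false positives of the LASSO itself appear in [9]. Exponential concentration for the debiased LASSO is known when $m$ and $p$ are proportional [10], [11]. To our knowledge, neither the exact rates for $m\ll p$ nor the threshold in $N$ were known.

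We borrow several ideas. The residual is viewed as a projection, as in [13]. Our lower bounds on probabilities use Wainwright's primal–dual witness [12]. The exchangeability of irrelevant features is exploited as in [14], and factorial moments are converted into tail bounds as in [15].

Section II states the main theorem, and Section III describes the geometry of the algorithm. Section IV contains the analysis. Section V evaluates the formulas in an example, and Section VI concludes.

## II. Problem Setting and Main Results

Client $i\in[N]$ holds $m=n/N$ samples
$$Y_i=X_i\theta^*+\omega_i .$$
The rows of $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$, and $\omega_i\sim\mathcal N(0,\sigma^2I_m)$. All designs and noise vectors are independent. The vector $\theta^*$ has support $T$ of size $s_0\ge1$ and is otherwise arbitrary. Features outside $T$ are called *null*.

With known $\Sigma$ and the normalization of [2], the algorithm of [1] computes
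$$\hat\theta_i\in\arg\min_\theta\ \tfrac1{2m}\|Y_i-X_i\theta\|^2+\lambda\|\theta\|_1,\qquad
\hat\theta^d_i=\hat\theta_i+\tfrac1m\Sigma^{-1}X_i^{\top}(Y_i-X_i\hat\theta_i).$$
Client $i$ sends the list $\mathcal F_i=\{j:|\hat\theta^d_{ij}|\ge\tau\}$. The server outputs the set $\hat T$ of features on at least $h=\lceil N/2\rceil$ lists. We study $\mathbf{FP}=|\hat T\setminus T|$.

Let $L=\log p$ and $p\to\infty$. The number of clients is either fixed or tends to infinity at any rate. We take $\Sigma=I$ except in Lemma 2 and Theorem 3, and assume
$$m=p^{a+o(1)},\quad 0\le a<1,\quad s_0L=o(m),$$
$$\frac{m\tau^2}{2\sigma^2L}\to\mu,\qquad \frac{m\lambda^2}{2\sigma^2L}\to\nu,\qquad 1\le\mu<\nu .$$
Lists containing about $\log p$ null features, as in [1], correspond to $\mu=1$. The smallest penalty allowed in [2, Theorem 3.8] is $\lambda=8\sigma\sqrt{L/m}$, which gives $\nu=32$.

Put $t=\tau/\lambda$, and for $Z\sim\mathcal N(0,1)$ define
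$$\varepsilon(z)=\mathbb P(|Z|>z),\qquad J(v)=\tfrac12(v-1-\log v),\qquad \kappa^*=1-(1-a)\frac{h\mu}{\nu}.$$
Define $\psi:[0,1]\to[0,1]$ by $\psi(\varepsilon(tz))=\varepsilon(z)$.

**Theorem 1 (Main Results).** *In (i) and (ii), let $k=p^{\kappa+o(1)}$ be a positive integer, with $0\le\kappa<1$ and $h\mu+\kappa>1$.*

*(i) If $h\mu>\nu$, or if $\kappa<\kappa^*$, then $-\log\mathbb P(\mathbf{FP}\ge k)=(1+o(1))R(k)$, where*
$$R(k)=\min_{1\le v\le V}\Big\{hmJ(v)+kL\Big(\frac{h\mu}{v}-1+\kappa\Big)_+\Big\},\qquad V=\frac{\nu}{1-\max(a,\kappa)}.$$

*(ii) If $h\mu<\nu$ and $\kappa>\kappa^*$, then*
$$-\log\mathbb P(\mathbf{FP}\ge k)=(1+o(1))\,Np\,\psi(y),\qquad\text{where }\binom Nh y^h=\frac kp .$$

*(iii) The condition $h\mu>\nu$ is necessary and sufficient for the existence of $c>0$ such that, for all large $p$,*
$$\mathbb P(\mathbf{FP}\ge k)\le\exp\big(-c\,hk\log(ep/k)\big)\qquad\text{for every }1\le k\le p. \tag{1}$$

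For example, take $\mu=1$, $N\ge3$ and $m\gg\log^2p$. Then
$$\mathbb P(\mathbf{FP}\ge\log p)=\exp\big(-(1+o(1))(h-1)\log^2p\big).$$
The case $N=1$ of the theorem describes the number of null indices sent over a single link.

The Gaussian approximation alone cannot give (1). Suppose the clients thresholded only its Gaussian term $X_i^\top\omega_i/m$. For a large constant $C$, the event that all $\|\omega_i\|^2\ge C\sigma^2mL$ has probability $e^{-O(nL)}$. On this event the null features win the vote independently, each with probability at least $1/2$. An exponent linear in $p$ would therefore require $n=\Omega(p/L)$. The Chernoff bound comes from the part of the estimator that the approximation treats as a remainder.

## III. Geometry of the Algorithm

Rescale so that $\sigma=1$, and drop the client index. Write $x_j$ for the columns of $X$. For $D\subseteq[p]$, let $\Pi_D$ be the Euclidean projection onto
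$$\{r\in\mathbb R^m:\ |x_j^\top r|\le m\lambda\ \text{ for all }j\in D\}.$$
By the LASSO optimality conditions, the residual is $r=Y-X\hat\theta=\Pi_{[p]}Y$. Moreover, $x_j^\top r=m\lambda\operatorname{sign}\hat\theta_j$ whenever $\hat\theta_j\ne0$. Since $\tau<\lambda$, for $\Sigma=I$ we get
$$\mathcal F=\{j:|x_j^\top r|\ge m\tau\}.$$

Call $j$ *tight* if $|x_j^\top r|=m\lambda$, and let $A$ be the set of tight null features. Almost surely no $m+1$ signed columns lie on an affine hyperplane. Hence at most $m$ features are tight, for every $Y$. Let $r^\circ=\Pi_TY$ be the residual of the LASSO restricted to $T$, and put $p_0=p-s_0$.

**Lemma 1.** *Condition on $Y$, $A$ and $X_{T\cup A}$, which determine $r$, and put $z=m\lambda/\|r\|$. The null features outside $A$ enter $\mathcal F$ independently, each with probability*
$$\frac{\varepsilon(tz)-\varepsilon(z)}{1-\varepsilon(z)}\le\varepsilon(tz).$$
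*Given $(Y,X_T)$, the event $A=\emptyset$ has probability $(1-\varepsilon(m\lambda/\|r^\circ\|))^{p_0}$. On this event $r=r^\circ$.*

The next lemma covers all responses at once. For general $\Sigma$, let $\mathcal F'=\{j:|(\Sigma^{-1}X^\top r)_j|\ge m\tau\}$. Every element of $\mathcal F\setminus\mathcal F'$ is tight, and $\mathcal F'=\mathcal F$ when $\Sigma=I$.

**Lemma 2.** *Let $\Sigma$ have unit diagonal and bounded condition number, and put $\delta=3/p$. There is a deterministic set $\mathcal M$ of at most $p^{3m}$ pairs $(e,z)$, with $e$ a unit vector and $z>0$, such that the following holds outside an event on $X$ of probability $e^{-cp^2}$.*

*For every $Y$, put $z_0=m\lambda/\|r\|$. If $z_0>p/t$, then $\mathcal F'=\emptyset$. Otherwise some $(e,z)\in\mathcal M$ satisfies $z\le z_0+\delta$ and*
$$\|X^\top e\|_\infty\le z,\qquad |(\Sigma^{-1}X^\top e)_j|\ge tz-\delta\quad\text{for all }j\in\mathcal F'. \tag{2}$$

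All lemmas are proved in the Appendix.

## IV. Performance Analysis

### A. Specific Notations

The letters $c,C$ denote positive constants that do not depend on $p$. We write $z_v=\lambda\sqrt{m/v}$. For bounded $v\ge1$,
$$\varepsilon(z_v)=p^{-\nu/v+o(1)},\qquad \varepsilon(tz_v)=p^{-\mu/v+o(1)}.$$
We use the Chernoff bound
$$\mathbb P(\chi^2_d\ge dv)\le e^{-dJ(v)}\qquad(v\ge1). \tag{3}$$
For an $M\times d$ standard Gaussian matrix $G$, we also use
$$\mathbb P\big(\|G\|>(2+x)\sqrt M\big)\le e^{-x^2M/2},\qquad \mathbb P\big(\sigma_{\min}(G)\le\gamma\sqrt M\big)\le(2e\gamma)^{M/2}. \tag{4}$$
The first bound holds for $d\le M$ and $x>0$. The second holds for $d\le M/2$ and $M\ge4$, by [16, Proposition A.3].

### B. Analysis per Client

**Lemma 3.** *(a) Fix $K,\eta>0$. With probability at least $1-e^{-Km}$ over $X$, every noise vector satisfies*
$$\max(\|r\|,\|r^\circ\|)\le\|\omega\|+\eta\sqrt m .$$

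*(b) We have $\|r^\circ\|^2/m\to1$ in probability. Uniformly in $v\ge1$,*
$$\mathbb P(vm\le\|r^\circ\|^2\le vm+1)\ge e^{-mJ(v)-o(vm)}.$$

**Lemma 4.** *The following hold uniformly over bounded $v\ge1$ and sets $Q$ of $\ell$ null features.*

*(a) $\mathbb P(Q\subseteq\mathcal F,\ \|r\|^2\le vm\mid Y,X_T)\le(p^{-\mu/v+o(1)}+m/p_0)^\ell$.*

*(b) If $\|r^\circ\|^2\le vm$, then $\mathbb P(Q\subseteq A,\ \|r\|^2\le vm\mid Y,X_T)\le p^{-\ell(\nu/v-o(1))}$, and the term $m/p_0$ can be omitted in (a).*

Call a client *inflated to level $v$* if $vm\le\|r^\circ\|^2\le vm+1$ and $A=\emptyset$. Because $L=o(m)$, the Gaussian tails in Lemma 1 vary by a factor $1+o(1)$ over this window. For bounded $v$, Lemmas 1 and 3(b) give
$$-\log\mathbb P(\text{inflated to level }v)\le mJ(v)+o(m)+(1+o(1))\,p\,\varepsilon(z_v). \tag{5}$$
Given $r^\circ$, such a client lists the null features independently with probability $(1+o(1))\varepsilon(tz_v)$.

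Call a client *typical* if $A=\emptyset$ and $\|r^\circ\|^2/m$ lies in a slowly shrinking window around $1$. Since $\nu>1$, this has probability $1-o(1)$. Its listing probability is then $p^{-\mu+o(1)}$.

Let $\pi(\ell)=\mathbb P(Q\subseteq\mathcal F)$ for a set $Q$ of $\ell$ null features. This is the product moment of [1, Appendix B], averaged over the design. Define
$$V(\ell)=\frac{\nu L}{\log(p/\max(m,\ell))},\qquad g(\ell)=\min_{1\le v\le V(\ell)}\Big\{\frac{mJ(v)}{\ell L}+\frac\mu v\Big\}.$$
The function $g$ is nonincreasing and satisfies $\mu/V(\ell)\le g(\ell)\le\mu$. Also $g(\ell)\to\mu$ when $\ell L=o(m)$.

**Theorem 2.** *For each $\eta_0>0$, uniformly over $1\le\ell\le p^{1-\eta_0}$,*
$$\pi(\ell)=p^{-\ell(g(\ell)+o(1))}. \tag{6}$$
*Moreover, $\max_{1\le\ell\le p_0}\pi(\ell)^{1/\ell}=\chi+o(1)$, where*
$$\chi=\max_{z>0}\,[\varepsilon(tz)-\varepsilon(z)]=d_{\rm TV}\big(\mathcal N(0,\tau^2),\mathcal N(0,\lambda^2)\big).$$

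*Proof.* We first bound $\pi(\ell)$ from above. Fix a small $\eta>0$ and put $\bar v=V(\ell)+\eta$. By Lemma 2,
$$\mathbb P(\|r\|^2>\bar vm)\le e^{-cp^2}+p^{3m}\exp\big(-p\,\varepsilon(z_{\bar v}+1)\big).$$
Since $p^{1-\nu/V(\ell)}=\max(m,\ell)$, we have $p\,\varepsilon(z_{\bar v}+1)\ge\max(m,\ell)\,p^{c}$. The displayed probability is therefore at most $p^{-\mu\ell}$, and we may discard this event. As $m/p\le p^{-\nu/V(\ell)}$ and $\mu<\nu$, Lemma 4(a) gives
$$\mathbb P(Q\subseteq\mathcal F,\ \|r\|^2\le\bar vm\mid Y,X_T)\le p^{-\ell(\mu/V(\ell)-O(\eta))}. \tag{7}$$
If $\ell L\ge m/\eta$, then $g(\ell)\le\mu/V(\ell)+O(\eta)$, so (7) suffices.

Otherwise, apply Lemma 3(a) with $K=\mu/\eta$. Its exceptional event also has probability at most $p^{-\mu\ell}$. Put $v_i=(1+i\eta)^2$, and let $I$ be the last index with $v_I\le V(\ell)$. Let $i(\omega)$ be the largest $i\le I$ with $\|\omega\|^2\ge v_im$, or $0$ if there is none. By (3),
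$$\mathbb P(i(\omega)=i)\le e^{-mJ(v_i)}.$$
If $i<I$, both squared residual norms are at most $v_{i+2}m$. Lemma 4(b) then bounds the conditional probability by $p^{-\ell(\mu/v_i-O(\eta))}$. If $i=I$, (7) gives the same bound. Summing the boundedly many terms and letting $\eta\to0$ proves the upper bound in (6).

For the lower bound, pass to a subsequence on which $\ell=p^{\kappa+o(1)}$ and $\ell L/m\to x\in[0,\infty]$. If $x=0$, a typical client gives $\pi(\ell)\ge p^{-\ell(\mu+o(1))}$. If $x>0$, then $\kappa\ge a$. For each fixed $v\in[1,\nu/(1-\kappa))$ we have $p\,\varepsilon(z_v)=o(\ell)$, so (5) gives
$$-\log\pi(\ell)\le mJ(v)+\ell L\mu/v+o(\ell L).$$
Optimizing over $v$ proves (6).

For the last claim, take $\eta_0<1-a$. By (6), $\pi(\ell)^{1/\ell}\to0$ uniformly for $\ell\le p^{1-\eta_0}$. For larger $\ell$, Lemma 2 gives
$$\pi(\ell)\le e^{-cp^2}+p^{3m}(\chi+\delta)^\ell=(\chi+o(1))^\ell .$$
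Conversely, choose $v=O(L)$ so that $z_v$ attains the maximum defining $\chi$. Lemmas 1 and 3(b) give $\pi(p_0)\ge e^{-O(mL)}(\chi-o(1))^{p_0}$, and $mL=o(p)$. ∎

### C. Analysis of the Vote at the Server

Suppose $Q\subseteq\hat T$ and $|Q|=\ell$. Assign to each element of $Q$ a set of $h$ clients that list it. There are at most $\binom Nh^\ell\le4^{h\ell}$ assignments. Each gives sets $Q_i\subseteq\mathcal F_i$ with $|Q_i|\le\ell$ and $\sum_i|Q_i|=h\ell$.

For null $Q$, independence of the clients, Theorem 2 and the monotonicity of $g$ give
$$\mathbb P(Q\subseteq\hat T)\le p^{-h\ell(g(\ell)-o(1))}.$$
Apply Markov's inequality to $\binom{\mathbf{FP}}{\ell}$ and use $\binom p\ell/\binom k\ell\le(ep/k)^\ell$. Uniformly for $\ell\le k\le p^{1-\eta_0}$,
$$-\log\mathbb P(\mathbf{FP}\ge k)\ge\ell\big[hLg(\ell)-\log(ep/k)-o(hL)\big]. \tag{8}$$

In the other direction, suppose $h$ given clients are inflated to a fixed level $v$. Then $\mathbf{FP}$ dominates a binomial variable with $p_0$ trials and success probability $q=p^{-h(\mu/v+o(1))}$. For $k\le p_0/2$,
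$$\mathbb P(\mathrm{Bin}(p_0,q)\ge k)\ge e^{-2k}\min(1,p_0q/k)^k.$$
To see this, lower $q$ to $\min(q,k/p_0)$ and keep only the $k$th term. Combining with (5),
$$-\log\mathbb P(\mathbf{FP}\ge k)\le hmJ(v)+o(hm)+hp^{1-\nu/v+o(1)}+kL\Big[\Big(\frac{h\mu}v-1+\kappa\Big)_++o(h)\Big]. \tag{9}$$
If $h\mu/v<1-\kappa$, the binomial mean exceeds $kp^c$, and the last term can be replaced by $o(1)$.

*Proof of Theorem 1(i).* Pass to a subsequence on which $kL/m\to x\in[0,\infty]$. If $x>0$, then $\kappa\ge a$, and the hypothesis excludes $h\mu=\nu$. Three cases remain.

*Case 1: $x=0$.* Take $\ell=k$ in (8), and use typical clients instead of inflated ones in (9). Both bounds equal $kL(h\mu-1+\kappa+o(h))$. So does $R(k)$, because $g(k)\to\mu$.

*Case 2: $x>0$ and $h\mu>\nu$.* On $[1,V]$ we have
$$h\mu/v-1+\kappa\ge(1-\kappa)(h\mu/\nu-1)\ge ch.$$
Thus the positive part in $R(k)$ can be dropped, and $R(k)\ge chkL$. Taking $\ell=k$ in (8) gives the bound $(1-o(1))R(k)$. For fixed $v<V$, the error terms in (9) and its third term are all $o(hkL)$. Letting $v$ approach a limit point of the minimizers gives the matching bound.

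*Case 3: $x>0$, $h\mu<\nu$ and $\kappa<\kappa^*$.* Put $v_0=h\mu/(1-\kappa)$, so that $1<v_0<\nu/(1-a)$. The minimum defining $R(k)$ is attained in $[1,v_0]$, and $R(k)=\Theta(m)$. For fixed $v<\nu/(1-a)$, the third term of (9) is $o(m)$.

If $x<\infty$, apply (9) at a limit point of the minimizers. If $x=\infty$, then $R(k)=(1+o(1))hmJ(v_0)$, and we let $v\downarrow v_0$ in the sharper form of (9). In both cases $-\log\mathbb P(\mathbf{FP}\ge k)\le R(k)+o(m)$.

For the reverse bound, note that the convex function $v\mapsto J(v)+x'\mu/v$ is minimized where $v(v-1)=2\mu x'$. Put $x_0=v_0(v_0-1)/(2\mu)$, and use (8) with $\ell=\min(k,\lfloor x_0m/L\rfloor)$.

- If $\ell=k$, the minimizer in $g(\ell)$ is at most $v_0$. The positive part is then unnecessary at that point, and (8) is at least $R(k)-o(m)$.
- Otherwise the minimizer tends to $v_0$, and (8) is at least $hmJ(v_0)-o(m)\ge R(k)-o(m)$. ∎

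*Proof of Theorem 1(ii).* Here $N$ is fixed. We have $p\psi(y)=p^{b+o(1)}$ with $b=1-(1-\kappa)\nu/(h\mu)$, and the hypotheses say that $a<b<\kappa$.

At the point $\varepsilon(tz)$, the derivative of $\psi$ is $t^{-1}e^{-(1-t^2)z^2/2}$. Hence $\psi$ is increasing and convex. By Mills' ratio, $y\psi'(y)/\psi(y)$ stays bounded as $y\to0$. Therefore $\psi((1+O(\eta))y)=(1+O(\eta))\psi(y)$ for small $\eta$.

Apply Lemma 2 to every client, taking $z_i=\infty$ for an empty list. There are $e^{O(mL)}$ choices of pairs $(e_i,z_i)$. Fix one. The first condition in (2) holds for all clients with probability at most
$$\exp\Big(-p\sum_i\varepsilon(z_i)\Big).$$
Given this, the events $|(X_i^\top e_i)_j|\ge tz_i-\delta$ are independent, with probabilities $q_i\le\varepsilon(tz_i)+\delta$. Let $\bar q$ be the average of the $q_i$. By a union bound and Maclaurin's inequality, a feature satisfies at least $h$ of these events with probability at most $\binom Nh\bar q^{\,h}$.

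If $\bar q\le(1-\eta)y$, then $k$ features do so with probability at most $e^{-\eta^2k/2}$. This is negligible because $b<\kappa$. Otherwise, since $\delta=o(y)$, Jensen's inequality gives $\sum_i\varepsilon(z_i)\ge N\psi((1-2\eta)y)$. As $b>a$, summing over all choices yields
$$-\log\mathbb P(\mathbf{FP}\ge k)\ge(1-O(\eta))Np\psi(y).$$

Conversely, inflate all $N$ clients to the level $v$ with $\varepsilon(tz_v)=(1+\eta)y$. This level is bounded, so by (5) the event has probability at least $\exp(-(1+O(\eta))Np\psi(y))$. The null features then win the vote independently, each with probability at least $(1+\eta/2)k/p$. Thus $\mathbf{FP}\ge k$ with conditional probability tending to one. Let $\eta\to0$. ∎

### D. Concentration under Arbitrary Responses

Above the threshold, long outputs are excluded without any model for the responses.

**Theorem 3.** *Let $\Sigma$ have unit diagonal and bounded condition number. Suppose $h\mu\ge(1+\eta)\nu\|\Sigma^{-1}\|$ for a fixed $\eta>0$. There are constants $c,C$ such that, for large $p$ and all $Cm\le k\le p$,*
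$$\mathbb P_{X_1,\dots,X_N}\big(\text{some }Y_1,\dots,Y_N\text{ give }|\hat T|\ge k\big)\le\exp\big(-c\,hk\log(ep/k)\big).$$

*Proof.* By monotonicity in $k$, it suffices to treat $k\le c_0p$ for a small constant $c_0$. Put $\alpha=t^2/\|\Sigma^{-1}\|\le1$ and $L_k=\log(p/k)$, and fix a small $\xi>0$. We claim that for one client and any set $Q$ of size $\ell\le k$,
$$\mathbb P(\text{some }Y\text{ gives }Q\subseteq\mathcal F)\le p^{6m}e^{-(1-\xi)\alpha\ell L_k}. \tag{10}$$
This is trivial for $\ell\le m$. Otherwise $\mathcal F'$ contains a subset $Q'\subseteq Q$ of size $\ell'=\ell-m$, and there are at most $p^m$ such subsets. Fix $Q'$ and $(e,z)\in\mathcal M$, and let $G=X^\top e\sim\mathcal N(0,\Sigma)$.

Suppose first that $z^2\le(2-\xi)L_k$. Let $f$ be the distance from $G$ to the cube $[-z,z]^p$. For small $c_0$,
$$\mathbb Ef^2\ge p\,\varepsilon(z+1)\ge k(p/k)^{\xi/4}.$$
As a function of a standard Gaussian vector, $f$ is $\|\Sigma\|^{1/2}$-Lipschitz. Hence $\operatorname{Var}f\le\|\Sigma\|$, and Gaussian concentration gives
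$$\mathbb P(\|G\|_\infty\le z)=\mathbb P(f=0)\le e^{-(\mathbb Ef)^2/(2\|\Sigma\|)}\le e^{-\alpha kL_k}.$$

Suppose instead that $z^2>(2-\xi)L_k$. The vector $\Sigma^{-1}G$ has covariance $\Sigma^{-1}$. By (3), again for small $c_0$, the second condition in (2) holds on $Q'$ with probability at most
$$\mathbb P\big(\|\Sigma^{-1}\|\chi^2_{\ell'}\ge\ell'(tz-\delta)^2\big)\le e^{-(1-\xi)\alpha\ell'L_k}.$$
A union bound over $Q'$ and $\mathcal M$ proves (10).

Now sum over all $k$-sets and over the assignments of Section IV-C. The probability in the theorem is at most
$$(ep/k)^k\,4^{hk}\,p^{12hm}\,e^{-(1-\xi)\alpha hkL_k}.$$
For small $\xi$ and large $p$, the difference $(1-\xi)\alpha-1/h$ is bounded below by a positive constant. A small $c_0$ absorbs the factor $e^k4^{hk}$. A large $C$ absorbs $p^{12hm}$, since $kL_k\ge C(1-a)mL/2$ on the range considered. ∎

*Proof of Theorem 1(iii).* Let $h\mu>\nu$, and fix $\eta_0<1-a$. For $k>p^{1-\eta_0}$, apply Theorem 3. For smaller $k$ we have
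$$Lg(k)\ge(\mu/\nu)\log(p/k)-o(L).$$
Indeed, this follows from $g(k)\ge\mu/V(k)$ when $k\ge m/L^2$, and from $g(k)\to\mu$ otherwise. Taking $\ell=k$ in (8) now gives (1).

If $h\mu\le\nu$, choose $\kappa\in(a,1)$ and let $v\uparrow h\mu/(1-\kappa)$ in (9). This gives $-\log\mathbb P(\mathbf{FP}\ge k)=o(kL)$, which contradicts (1). ∎

### E. Conditioning on the Designs

The analysis in [1] is conditional on the designs. The plateau persists in that setting, and the conditional product-moment condition fails.

**Theorem 4.** *Let $h\mu<\nu$ and $k=p^{\kappa+o(1)}$, with $a<\kappa<\kappa^*$. With probability tending to one over the designs,*
$$-\log\mathbb P(\mathbf{FP}\ge k\mid X_1,\dots,X_N)=(1+o(1))\,hmJ\big(h\mu/(1-\kappa)\big).$$
*For a single client, the maximum of $\mathbb P(Q\subseteq\mathcal F\mid X)^{1/|Q|}$ over nonempty null sets $Q$ tends to one in probability.*

*Proof.* Theorem 1(i) and Markov's inequality bound the conditional probability from above.

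For the other direction, fix $v$ with $h\mu/(1-\kappa)<v<\nu/(1-a)$. Let $\mathcal W$ be the event that $vm\le\|\omega_i\|^2\le vm+1$ for all $i\le h$. It is independent of the designs and has probability $e^{-hmJ(v)-o(m)}$.

Condition on $\mathcal W$ and consider one of these clients. Lemmas 3(a) and 4(b), with Markov's inequality, show that with probability tending to one,
$$\|r\|^2\le(v+o(1))m,\qquad |A|\le p^{1-\nu/v+o(1)}=o(m/L).$$
The residual lies in $\omega+\operatorname{span}X_{T\cup A}$. A fixed set of $o(m/L)$ columns captures a given positive fraction of $\|\omega\|^2$ with probability at most $e^{-cm}$, and there are only $e^{o(m)}$ such sets. Hence $\|r\|^2=(v+o(1))m$.

By Lemma 1, $\mathbf{FP}$ then dominates a binomial variable with mean $p^{1-h\mu/v-o(1)}\ge kp^c$. So $\mathbb P(\mathbf{FP}\ge k\mid\mathcal W)\to1$. For all designs outside a set of probability $o(1)$, it follows that
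$$\mathbb P(\mathbf{FP}\ge k\mid X_1,\dots,X_N)\ge\tfrac12\mathbb P(\mathcal W).$$
Letting $v\downarrow h\mu/(1-\kappa)$ proves the first claim.

For the second, apply the first with $N=1$. The list is determined by the position of $r$ relative to $2p$ hyperplanes in $\mathbb R^m$, so it takes at most $p^{2m}$ values. Some null set of size at least $k$ is therefore listed with conditional probability at least $e^{-O(mL)}=e^{-o(k)}$. ∎

## V. Numerical Example

We evaluate the asymptotic formulas for $\mu=1$, $\nu=32$ and $m=p^{o(1)}$. The Chernoff bound (1) holds exactly when $h\ge33$, that is, when $N\ge65$. The constant of Theorem 2 is $\chi\approx0.68$. For $k=\sqrt p$, Theorem 1 gives the following exponents.

| $N$ | $-\log\mathbb P(\mathbf{FP}\ge\sqrt p)$ |
|---|---|
| 10 | $(1+o(1))\,5J(10)\,m\approx16.7\,m$ |
| 48 | $p^{1/3+o(1)}$ |
| 65 | $(1+o(1))\,\sqrt p\,\log p\,/64$ |

A smaller penalty lowers the threshold. For $\mu=1$ and $1<\nu<2$, three clients already give (1).

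## VI. Conclusion

Exponential concentration of the false positives does not require order $p$ samples per client. For $m\le p^{1-\Omega(1)}$, the Chernoff bound (1) holds exactly when $\lceil N/2\rceil$ exceeds the limit of $\lambda^2/\tau^2$. The exponents in Theorem 1 are exact, so no analysis of this algorithm can improve them. They are proved for isotropic designs, while for other known covariances Theorem 3 gives only a sufficient condition. We have not treated true positives, or the exact rates on the boundaries $h\mu=\nu$ and $\kappa=\kappa^*$.

## Appendix: Proof of Lemmas

*Proof of Lemma 1.* Removing constraints that are not tight does not change a projection. Fix a null set $B$ and put $r_B=\Pi_{T\cup B}Y$. Then $A=B$ exactly when $|x_j^\top r_B|=m\lambda$ for $j\in B$ and $|x_j^\top r_B|<m\lambda$ for all other null $j$. In that case $r=r_B$.

The vector $r_B$ depends only on $(Y,X_{T\cup B})$, which is independent of the other null columns. Given these data and $A=B$, the scores $x_j^\top r/\|r\|$ of those columns are therefore independent standard normals conditioned to lie in $(-z,z)$. Both claims follow. ∎

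*Proof of Lemma 2.* Except with probability $e^{-cp^2}$, all columns of $X$ and $X\Sigma^{-1}$ have norm at most $p$. Then $\mathcal F'\neq\emptyset$ forces $tz_0\le p$.

Let $\mathcal M$ be the product of a $p^{-2}$-net of the unit sphere and the grid $\{i/p:1\le i\le p^3\}$. Its size is at most $(3p^2)^mp^3\le p^{3m}$. Choose $e$ within $p^{-2}$ of $r/\|r\|$, and a grid point $z\in[z_0+1/p,\ z_0+2/p]$. Replacing $r/\|r\|$ by $e$ changes each inner product by at most $1/p$, which gives (2). ∎

*Proof of Lemma 3.* (a) By (4), there are constants $\gamma,\Gamma$ such that any fixed set of at most $m/2$ columns has all singular values in $[\gamma\sqrt m,\Gamma\sqrt m]$, except with probability $e^{-(K+1)m}$. Put $D=\lceil4\Gamma^2/\gamma^2\rceil$. Since $s_0L=o(m)$, these bounds hold for all sets of $(D+1)s_0$ columns with probability at least $1-e^{-Km}$.

Suppose $\|\Delta_{T^c}\|_1\le\|\Delta_T\|_1$. As in [17], split $T^c$ into blocks of size $Ds_0$ in decreasing order of $|\Delta_j|$. The norms of the blocks after the first sum to at most $\|\Delta_{T^c}\|_1/\sqrt{Ds_0}\le\|\Delta_T\|/\sqrt D$. Hence
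$$\|X\Delta\|\ge\tfrac12\gamma\sqrt m\,\|\Delta_T\|. \tag{11}$$

Now take $\Delta=\hat\theta-\theta^*$, so that $X\Delta=\omega-r$. The optimality conditions give
$$\langle r,\omega-r\rangle\ge m\lambda\big(\|\Delta_{T^c}\|_1-\|\Delta_T\|_1\big).$$
If the right side is nonnegative, then $\|r\|\le\|\omega\|$. Otherwise (11) applies, and
$$\|r\|^2\le\|r\|\|\omega\|+\zeta(\|r\|+\|\omega\|),\qquad \zeta=2\lambda\sqrt{ms_0}/\gamma=o(\sqrt m).$$
Thus $\|r\|\le\|\omega\|+2\zeta$. The same argument for the LASSO restricted to $T$ bounds $\|r^\circ\|$.

(b) Let $P$ be the projection onto the span of $X_T$, and put $P^\perp=I-P$. We have the orthogonal decomposition $r^\circ=P^\perp\omega+\Pi_T(PY)$. Given $X_T$, the two terms are independent, and $\|P^\perp\omega\|^2\sim\chi^2_{m-s_0}$. With probability tending to one,
$$\|\Pi_T(PY)\|^2\le\frac{m^2\lambda^2s_0}{\sigma_{\min}(X_T)^2}=O(s_0L)=o(m).$$
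Both claims follow, since by Stirling's formula the $\chi^2_d$ density at $x$ is of order $(\sqrt d/x)\,e^{-dJ(x/d)}$. ∎

*Proof of Lemma 4.* All probabilities are conditional on $(Y,X_T)$. Put $\rho=\sqrt{vm}$, $z=z_v=m\lambda/\rho$ and $\mathcal E=\{\|r\|\le\rho\}$.

Suppose $\mathbb P(B\subseteq A,\mathcal E)\le q^{|B|}$ for all null sets $B$. Splitting according to $B=A\cap Q$ and applying Lemma 1 gives
$$\mathbb P(Q\subseteq\mathcal F,\mathcal E)\le(\varepsilon(tz)+q)^\ell. \tag{12}$$
Given $|A|$ and $\|r\|$, the set $A$ is uniformly distributed, by exchangeability. Since $|A|\le m$, we may take $q=m/p_0$. This proves (a).

For (b), we will show that for every null set $B$ of size $b\in[1,m]$,
$$\mathbb P(A=B,\mathcal E)\le q_1^{\,b},\qquad q_1=p^{-\nu/v+o(1)}. \tag{13}$$
Granting this, $\mathbb P(|A|=b,\mathcal E)\le(ep_0q_1/b)^b$. Exchangeability gives
$$\mathbb P(Q\subseteq A,\mathcal E)\le\sum_{b\ge\ell}\mathbb P(|A|=b,\mathcal E)\,(b/p_0)^\ell .$$
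The terms with $b\le2ep_0q_1$ total at most $(2eq_1)^\ell$. Each other term is at most $(eq_1)^\ell2^{\ell-b}$. The sum is therefore at most $(4eq_1)^\ell$, and (12) completes (b).

It remains to prove (13). On its event, $\|X_B^\top r\|=z\rho\sqrt b$. By (4) we may assume $\|X_B\|\le L\sqrt m$, since this fails with probability at most $e^{-mL^2/3}$. We will cover what remains by $e^{o(bL)}$ events, each of probability at most
$$\mathbb P\big(\chi^2_b\ge b(z-1)^2\big)\le p^{-b(\nu/v-o(1))}. \tag{14}$$

*Case $b\ge m/\sqrt L$.* Take an $L^{-2}$-net of the unit ball of $\mathbb R^m$. Its size is at most $(3L^2)^m=e^{o(bL)}$. The net point $e$ nearest to $r/\rho$ satisfies
$$\|X_B^\top e\|\ge z\sqrt b-\sqrt m/L\ge(z-1)\sqrt b .$$
For each fixed $e$, this has probability at most (14).

*Case $b<m/\sqrt L$.* Here we discretize the $b$ coefficients instead of the residual. Put $\gamma=\exp(-L^{2/3})$. We may assume
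$$\sigma_{\min}(P^\perp X_B)\ge\gamma\sqrt m,\qquad \|X_B^\top r^\circ\|<z\rho\sqrt b .$$
The first condition fails with probability at most $\exp(-bL^{7/6}/3)$, by (4). The second fails with probability at most (14), since $\|r^\circ\|\le\rho$.

Let $u=\hat\theta_B$. The optimality conditions give $r=\Pi_T(Y-X_Bu)$ and $\langle u,X_B^\top r\rangle\ge0$. Also $u\neq0$, since otherwise $r=r^\circ$, contradicting the second condition. Projections onto convex sets are firmly nonexpansive, and $P^\perp(r^\circ-r)=P^\perp X_Bu$. Therefore
$$\gamma^2m\|u\|^2\le\|r^\circ-r\|^2\le\langle X_Bu,r^\circ-r\rangle\le\|u\|\,z\rho\sqrt b .$$
Thus $\|u\|\le U:=z\rho\sqrt b/(\gamma^2m)$.

Put $\xi=\gamma^2L^{-4}$. Take a $\xi$-net of the unit sphere of $\mathbb R^b$ and a grid of step $\xi U$ in $[0,U]$. Together they give $e^{o(bL)}$ pairs $(e,w)$. Choose the pair nearest to $(u/\|u\|,\|u\|)$, and set $r'=\Pi_T(Y-wX_Be)$. Then $\|we-u\|\le2\xi U\le\rho\sqrt b/(L^3m)$, so
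$$\|r'\|\le(1+L^{-2})\rho,\qquad \|X_B^\top(r'-r)\|\le\rho\sqrt b/L .$$
The component of $X_B^\top r'$ along $e$ satisfies
$$-2\rho\sqrt b/L\le\langle X_Be,r'\rangle\le\langle X_Be,r^\circ\rangle .$$
The left inequality follows from $\langle u,X_B^\top r\rangle\ge0$ and the approximations above. The right one is the monotonicity of $\Pi_T$. Consequently,
$$\langle X_Be,r^\circ\rangle^2+\|(I-ee^\top)X_B^\top r'\|^2\ge(z-3/L)^2\rho^2b. \tag{15}$$

Now fix $(e,w)$. The vector $r'$ is a function of $X_Be$, which is independent of $X_B(I-ee^\top)$. The left side of (15) thus equals $\|r^\circ\|^2\chi_1^2+\|r'\|^2\chi^2_{b-1}$, with independent chi-square variables. Both norms are at most $(1+L^{-2})\rho$ on the event considered, so its probability is at most (14). A union bound over the pairs proves (13). ∎
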